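# Influence Exponents for Consensus with Delays on Fixed Reversible Networks, Tight up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far communication delays can raise the influence of one agent, that is, the weight of its initial value in the limit of the consensus algorithm. The averaging weights are fixed and reversible. The delays are smaller than a bound $B$ and otherwise vary arbitrarily over links and time. On symmetric networks with $m$ agents, the worst-case influence decays as a power $m^{-\alpha}$, and we determine $\alpha$ for large $B$, up to a power of $\ln B$. It has order $B^{-2}$ in general, and order $B^{-1}$ when all positive weights are at least a fixed $\eta\le 1/5$. More generally, it has order $B^{-2(1-d)}$ when hitting times are at most $m^{1/d}$, for fixed $d<1$. These results locate a critical delay, equal to $(\ln m)^{1/2+o(1)}$ in the first class and $(\ln m)^{1+o(1)}$ in the second. Below it, every agent has vanishing influence. Above it, there are trees and delay schedules on which the influence of a single agent tends to one.

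## 1 Introduction

Distributed averaging is used to pool measurements, opinions and gradients. Its users need the agents to agree, and they also need the agreed value to reflect the data of many agents. With symmetric weights and no delays, each of the $m$ initial values has weight $1/m$ in the limit. Golub and Jackson [6] showed that independent errors average out exactly when the largest weight tends to zero.

Agreement under bounded delays is well understood; see Tsitsiklis [13] and Bertsekas and Tsitsiklis [3]. Nedić and Ozdaglar [11] gave an explicit geometric rate. They ended their analysis by observing that the consensus value depends on the delay bound through an implicitly defined vector, and that structured weights could make this dependence more explicit. That dependence is our subject.

For a class of networks, let $\alpha(B)$ be the supremum of the numbers $\alpha$ such that the largest influence is $O(m^{-\alpha})$, uniformly over the class and over all delays smaller than $B$. We obtain the following for fixed symmetric weights on connected networks, with positive and undelayed self-weights.

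| Class of networks | $\alpha(B)$ for large $B$, up to a power of $\ln B$ | Critical delay |
|---|---|---|
| All | $B^{-2}$ | $(\ln m)^{1/2+o(1)}$ |
| Positive weights at least a fixed $\eta\le1/5$ | $B^{-1}$ | $(\ln m)^{1+o(1)}$ |
| Hitting times at most $m^{1/d}$, fixed $0<d<1$ | $B^{-2(1-d)}$ | $(\ln m)^{1/(2-2d)+o(1)}$ |

At the critical delay, the worst-case influence passes from $o(1)$ to $1-o(1)$, the latter along a sequence of network sizes. All the upper bounds on influence follow from one inequality, valid for every reversible matrix. The matching examples are trees of degree at most four, with messages delivered in order. If either reversibility or time invariance is dropped, delays of at most two steps can already give one agent most of the weight.

Our analysis follows a value backward in time. This produces a random walk whose speed is controlled by the delays, and influence becomes the probability that the walk is at a given agent at a deadline. A walk that returns to the agent often risks starting an excursion that is too long. A walk that stays away and still returns on time must either take a similar risk or follow an improbable path. We prove the second statement by reversing the excursion. A deterministic argument then adds these effects over all time scales.

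For constant delays and doubly stochastic weights, Tsianos and Rabbat [12] give a formula for the limit, which implies that each influence is at most $B/m$. Biau, Bleakley and Cadre [4] study statistical performance with time-independent delays. Elboim, Peres and Peretz [5] bound the variance of the limit under independent Poisson updates. These works do not treat worst-case schedules.

The closest mathematical work concerns controlled walks on lattices. Gurel-Gurevich, Peres and Zeitouni [8] prove polynomial bounds on the probability that a controlled walk on $\mathbb Z$ ends at the origin, and show that the exponent can be arbitrarily small. See also Alexander [1] and Armstrong and Zeitouni [2]. We take the idea of alternating fast and slow phases from this literature. Attaching large subgraphs at separated scales is a device used for return times by Gurel-Gurevich and Nachmias [7]. We know of no published determination of the exponent in terms of $B$ for general networks.

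Section 2 contains the model and assumptions. Section 3 proves the upper bound, constructs the matching networks, and derives the critical delay. Section 4 concludes.

## 2 Influence Problem

### 2.1 Basic Notation and Notions

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Let $A=(a_{ij})$ be an irreducible stochastic $m\times m$ matrix, $m\ge2$, with stationary distribution $\pi$. It is *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. A symmetric matrix is reversible with $\pi_i=1/m$.

We write $P_x$ and $E_x$ for the Markov chain $(X_s)$ with matrix $A$ started at $x$. For a distinguished agent $o$, let
$$T=\min\{s\ge1:X_s=o\},\qquad H_o=\max_xE_xT,\qquad H=\max_oH_o .$$
We use the following standard facts [9, 10].

**(M1)** We have $E_oT=1/\pi_o$. If $A$ is reversible, the excursion $(X_0,\dots,X_T)$ under $P_o$ has the same law as its reversal.

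**(M2)** Suppose a hitting time has mean at most $t$ from every state. Then it exceeds $2nt$ with probability at most $2^{-n}$ for each integer $n\ge1$, and its second moment is at most $2t^2$.

**(M3)** Let $A$ be symmetric, and let $\operatorname{Res}$ denote effective resistance for the conductances $a_{ij}$. Let $\Gamma(x,y)$ be the expected number of visits to $y$ before hitting a set $Z$, starting at $x$. Then
$$\Gamma(x,y)=\Gamma(y,x)\le\Gamma(x,x)=\operatorname{Res}(x,Z).$$
Hence the mean hitting time of $Z$ is at most $\operatorname{Res}(x,Z)$ times the number of states reachable before $Z$. The probability of hitting $Z$ before a disjoint set $Z'$ is at most $\operatorname{Res}(x,Z')/\operatorname{Res}(x,Z)$.

### 2.2 Consensus Value under Delays

We consider the algorithm of [11] with time-invariant weights:
$$x_i(k+1)=\sum_{j=1}^m a_{ij}\,x_j\big(k-t_{ij}(k)\big),\qquad k\ge0. \tag{1}$$
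We call the family of integers $t_{ij}(k)$ a *schedule*. It is *order-preserving* if $k-t_{ij}(k)$ is nondecreasing in $k$ for all $i,j$.

### 2.3 Assumptions

**Assumption 1 (Weights).** The matrix $A$ is stochastic, irreducible and reversible, and $a_{ii}>0$ for all $i$.

**Assumption 2 (Delays).** For an integer $B\ge2$, we have $0\le t_{ij}(k)\le\min\{k,B-1\}$ and $t_{ii}(k)=0$.

Under these assumptions all values converge to a common limit [3, 11], and reversibility is not needed for this. By linearity, the limit is
$$\bar x=\sum_jw_jx_j(0),$$
where $w$ is a stochastic vector determined by $A$ and the schedule. We call $w_j$ the *influence* of agent $j$. Without delays, $w=\pi$.

## 3 Influence Analysis

### 3.1 Reduction to a Random Walk with a Clock

Start the chain at $X_0=i$ with a *clock* $\tau_0=k$. While $\tau_s>0$, a *rule* observes $X_0,\dots,X_{s+1}$ and chooses a duration
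$$\tau_s-\tau_{s+1}\in\{1,\dots,\min(B,\tau_s)\}.$$
The duration must be $1$ if $X_{s+1}=X_s$. A step with $X_{s+1}\ne X_s$ is a *move*.

Let $\sigma$ be the step at which the clock is zero. Afterwards the chain continues and the clock decreases by one per step. We say that the walk *succeeds* if $X_\sigma=o$. We write $\mathcal F_s$ for the history up to step $s$.

**Lemma 1.**

(a) For every schedule there is a rule under which the coefficient of $x_o(0)$ in $x_i(k)$ is the probability of success.

(b) There is an order-preserving schedule under which this coefficient is, for all $i$ and $k$, at least the success probability of every rule.

**Proof.** (a) Use the duration $1+t_{X_sX_{s+1}}(\tau_s-1)$. By Eq. (1), $x_{X_s}(\tau_s)$ is a martingale up to step $\sigma$.

(b) Put $U_i(0)=\mathbf 1\{i=o\}$ and
$$U_i(k+1)=a_{ii}U_i(k)+\sum_{j\ne i}a_{ij}\max_{\max(0,k-B+1)\le r\le k}U_j(r).$$
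For $i\neq j$, let $k-t_{ij}(k)$ be the latest maximizer. The latest maximizer over a sliding window is nondecreasing, so this schedule is order-preserving. Moreover, $U$ solves Eq. (1) for it. Under any rule, $U_{X_s}(\tau_s)$ is a supermartingale up to step $\sigma$, so the success probability is at most $U_i(k)$. ∎

### 3.2 Properties of the Excursions

In this subsection we fix $A$ satisfying Assumption 1, an agent $o$, a rule, and a number $d\in[0,1]$. For real $r\ge0$, put
$$N(r)=P_o(T>r),\qquad M(r)=\int_0^rN(u)\,du=E_o\min(T,r),\qquad L=\ln(1/\pi_o).$$
The function $M$ is concave and nondecreasing, with $M(1)=1$ and $M(\infty)=e^L$. Thus $M(r)/r$ is nonincreasing, and
$$N(r)\le M(r)/r,\qquad M(z)\le M(r)+(z-r)N(r)\quad(z\ge r>0). \tag{2}$$

**Lemma 2.** Let $r$ be a positive integer.

(a) The expected number of visits to $o$ in $r$ consecutive steps is at most $2r/M(r)$.

(b) If $r\ge H_o$, then $M(r)\ge e^L/2$.

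**Proof.** (a) We may start at $o$. Truncate at $r$ the length of each excursion that starts in steps $0,\dots,r-1$. The truncated lengths sum to at most $2r$, and Wald's identity gives the claim.

(b) By the Markov property and Eq. (2), $e^L\le M(r)+N(r)H_o\le2M(r)$. ∎

We now fix the parameters
$$R=8B,\quad b=\ln R,\quad \delta=d(1-1/b),\quad\gamma=1-\delta,$$
$$\kappa=c_1/b,\quad \varepsilon=\tfrac14\kappa^2R^{-2\gamma},\quad n_0=\lceil C_1b\rceil,\quad \xi_n=4\kappa^n+e^{-n/120}\mathbf 1\{n>n_0\}.$$
The absolute constants $c_1\le1/10$ and $C_1\ge20$ are chosen so that
$$\sum_{n\ge2}n\,\xi_n\,e^{n/240}\le\frac1{32b^2}. \tag{3}$$

Consider an excursion that leaves $o$ with clock $\tau\ge1$. Let $e$ be the step at which it returns, let $T$ be its length, and put $\tau'=\tau_e$. Through Lemma 5, probabilities are conditional on the history at its start.

The excursion is *timely* if $\tau'\ge0$. Since every step has duration at least one,
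$$P(\text{timely})\le1-N(\tau). \tag{4}$$
Put $r_j=\tau R^{-j}$. For $n\ge2$ with $r_n\ge1$, the excursion is *$n$-deep* if it is timely and $\tau'\le r_{n-1}$. In that case
$$T\ge(\tau-r_1)/B\ge7r_1,\qquad u\le\tau_{e-u}\le r_{n-1}+Bu\quad(0\le u\le T). \tag{5}$$
The excursion is *exposed* if some step $s$ strictly inside it satisfies $\tau_s\ge0$ and $P_{X_s}(T>\tau_s)\ge\varepsilon$.

Exposure records one risk per excursion. For very deep excursions we need to count risks at many scales. For $j\ge1$, let $s_j$ be the first step with clock at most $r_j$, and put
$$Y_j=P(e\le s_j+2r_j\mid\mathcal F_{s_j}).$$
We have $s_{j+1}\le\sigma\le s_j+r_j$. Hence the events $\{e\le s_j+2r_j\}$ decrease with $j$ and contain the event that the excursion is timely. In particular, $(Y_j)$ is a supermartingale.

Let $j\ge3$ and $r_j\ge1$. Define $\psi_j(x)=P_x(T\le2r_{j+1})$ for $x\ne o$, and $\psi_j(o)=1$. Then $Y_{j+1}=\psi_j(X_{s_{j+1}})$ whenever $s_{j+1}<e$. Put
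$$v_j=\lceil r_{j-1}\rceil-\lceil r_j\rceil\ge r_{j-1}/2.$$
For a path $(y_0,y_1,\dots)$, let $V_j=\max_{0\le l\le v_j}\psi_j(y_l)$. We call the index $j$

- *early* if some step $s$ with $s_{j-2}\le s<e$ and $\tau_s\ge r_j$ satisfies $\psi_j(X_s)\ge Y_{j-2}/2$;
- *risky* if some step $s<e$ with $r_j\le\tau_s\le r_{j-1}/2$ satisfies $P_{X_s}(V_j<a)\ge\varepsilon$ at the value $a=Y_{j-2}/2$.

Both properties are determined by step $s_{j+1}$. Let $K$ be the number of risky indices.

**Lemma 3.**

(a) We have $E[(1+\varepsilon/12)^{K/6};\ \text{timely}]\le1$.

(b) Given $\mathcal F_{s_1}$, the probability that the excursion is $n$-deep and has at least $n/8$ early indices in $\{3,\dots,n-3\}$ is at most $e^{-n/120}$.

**Proof.** (a) Condition on $\mathcal F_{s_{j-2}}$ and suppose $Y_{j-2}>0$. Put $Z=Y_{j+1}/Y_{j-2}$, so that $EZ\le1$.

Let $s$ be the first step showing that $j$ is risky. With conditional probability at least $\varepsilon$, the function $\psi_j$ stays below $Y_{j-2}/2$ during steps $s,\dots,s+v_j$. Then the walk avoids $o$ during these steps. Since $s<s_{j+1}\le s+\tau_s\le s+v_j$, it follows that $Z<1/2$. Therefore
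$$P(Z<1/2)\ge\varepsilon P(j\text{ risky}).$$
For $\lambda\ge1$,
$$\lambda\sqrt Z=\frac{\lambda^2+Z-(\lambda-\sqrt Z)^2}{2}\le\frac{\lambda^2+Z}2-\frac{\mathbf 1\{Z<1/2\}}{24}.$$
Taking $\lambda^2=1+(\varepsilon/12)\mathbf 1\{j\text{ risky}\}$ gives
$$E\big[\lambda\sqrt{Y_{j+1}}\mid\mathcal F_{s_{j-2}}\big]\le\sqrt{Y_{j-2}}.$$
This also holds when $Y_{j-2}=0$.

Iterate along one residue class of $j$ modulo 3, and at the end use $P(\text{timely}\mid\mathcal F_{s_{j+1}})\le\sqrt{Y_{j+1}}$. If $K'$ counts the risky indices in that class, we get $E[(1+\varepsilon/12)^{K'/2};\ \text{timely}]\le1$. Hölder's inequality over the three classes proves (a).

(b) Put $Y_j'=Y_j\mathbf 1\{s_j<e\}$. Condition on $\mathcal F_{s_{j-2}}$ and suppose $Y'_{j-2}>0$. From the first step showing that $j$ is early, the walk hits $o$ within $2r_{j+1}$ steps with probability at least $Y_{j-2}/2$. Its clock is then at least $r_j-2Br_{j+1}>r_{j+1}$, so $e<s_{j+1}$. Hence
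$$Y_{j-2}\ge EY'_{j+1}+P(e\le s_{j+1})\ge EY'_{j+1}+\tfrac12Y_{j-2}P(j\text{ early}).$$
Apply $\lambda\sqrt Z\le(\lambda^2+Z)/2$ with $Z=Y'_{j+1}/Y'_{j-2}$ and $\lambda^2=1+\frac12\mathbf 1\{j\text{ early}\}$. This gives
$$E\big[\lambda\sqrt{Y'_{j+1}}\mid\mathcal F_{s_{j-2}}\big]\le\sqrt{Y'_{j-2}},$$
which is trivial when $Y'_{j-2}=0$.

An $n$-deep excursion is timely and, by Eq. (5), satisfies $s_{j+1}<e$ for $j\le n-3$. Let $K''$ count the early indices in $\{3,\dots,n-3\}$. Iterating as in (a), we obtain
$$E[(3/2)^{K''/6};\ n\text{-deep}\mid\mathcal F_{s_1}]\le1.$$
Markov's inequality and $(3/2)^{-1/48}\le e^{-1/120}$ finish the proof. ∎

The next lemma is the only place where the upper bound uses reversibility. Put
$$Q(\tau,n)=R^{-\gamma n}N(r_n).$$

**Lemma 4.** For each $n\ge2$ with $r_n\ge1$, there is a set $\mathcal R(\tau,n)$ of excursion paths, of probability at most $\kappa^nQ(\tau,n)$, with the following property. Every $n$-deep excursion outside $\mathcal R(\tau,n)$ satisfies one of these conditions:

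(i) $n\le n_0$ and it is exposed;

(ii) $n>n_0$ and $K\ge n/8$;

(iii) $n>n_0$ and at least $n/8$ indices in $\{3,\dots,n-3\}$ are early.

**Proof.** Let $\hat X_u=X_{e-u}$ be the reversed excursion. By (M1), its law is that of an excursion of the chain. Note that $\kappa^nQ(\tau,n)=2^n\varepsilon^{n/2}N(r_n)$.

Suppose first that $n\le n_0$. Put $u_l=2\lceil r_n\rceil R^l$. Let $\mathcal R(\tau,n)$ be the set of paths with $T>u_{n-1}$ and
$$P_{\hat X_{u_l}}(T>u_{l+1}-u_l)<\varepsilon\qquad(l=0,\dots,n-2).$$
By the Markov property, this set has probability at most $N(u_0)\varepsilon^{n-1}\le N(r_n)\varepsilon^{n/2}$.

For an $n$-deep excursion, Eq. (5) gives $u_{n-1}\le4r_1<T$ and
$$\tau_{e-u_l}\le Rr_n+Bu_l\le5Bu_l\le u_{l+1}-u_l .$$
So an $n$-deep excursion that is not exposed lies in $\mathcal R(\tau,n)$.

Now suppose that $n>n_0$. For $3\le j\le n-3$, consider the segment of $\hat X$ from step $\lceil r_j\rceil$ to step $\lceil r_{j-1}\rceil$. Let $x$ be its first state and $v$ its value of $V_j$. Call the segment *exceptional* if $P_x(V_j\le v)<\varepsilon$. For a chain started at any $x$, an exceptional segment has probability at most $\varepsilon$.

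Let $\mathcal R(\tau,n)$ be the set of paths with $T>\lceil r_2\rceil$ and at least $n/2$ exceptional segments. The segments share only endpoints, and all begin after step $r_n$. The Markov property and a union bound over sets of indices bound the probability by $N(r_n)2^n\varepsilon^{n/2}$.

Let the excursion be $n$-deep, and let $j\in\{3,\dots,n-3\}$ be neither early nor risky. By Eq. (5), the clock lies in $[r_j,r_{j-2}]$ along segment $j$, and in $[r_j,r_{j-1}/2]$ at its first state $x$. Since $j$ is not early, $v<a:=Y_{j-2}/2$. Since $j$ is not risky, $P_x(V_j<a)<\varepsilon$. Thus the segment is exceptional.

If (ii) and (iii) both fail, there are at least $n-5-n/4\ge n/2$ such indices, and the excursion lies in $\mathcal R(\tau,n)$. ∎

We distinguish pairs $(\tau,n)$ by two deterministic inequalities:
$$M(\tau)/\tau\le\tfrac12Q(\tau,n), \tag{6}$$
$$N(\tau)\le\tfrac12R^{-2\gamma}Q(\tau,n). \tag{7}$$
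Let $n^*$ be the largest $n$ such that the excursion lies in $\mathcal R(\tau,n)$ and Eq. (7) fails, with $n^*=0$ if there is none. Put
$$h(\tau)=\frac{r_1N(\tau)}{M(r_1)}\le1 .$$
Define the *cost* of a timely excursion as
$$\chi=h(\tau)(1-\tau'/\tau)+\varepsilon\big(n^*+\mathbf 1\{\text{exposed}\}+K\big).$$
Let $\chi_{\rm tot}$ be the sum of the costs of all timely excursions.

**Lemma 5.** We have $E[e^{\chi/576};\ \text{timely}]\le1$. Consequently, for the whole walk,
$$E[e^{\chi_{\rm tot}/576};\ \text{success}]\le1 .$$

**Proof.** We bound the four terms of $\chi$ separately.

Let $\chi_1\in[0,1]$ be the first term. On a timely excursion, $1-\tau'/\tau\le\min(1,T/r_1)$, and this bound has mean $M(r_1)/r_1$. So $E[\chi_1;\ \text{timely}]\le N(\tau)$, and Eq. (4) gives $E[1+\chi_1;\ \text{timely}]\le1$.

If Eq. (7) fails, then $\mathcal R(\tau,n)$ has probability at most $2\kappa^nR^{2\gamma}N(\tau)$. Using $e^{\varepsilon n}-1\le\varepsilon ne^n$, we get
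$$E[e^{\varepsilon n^*};\ \text{timely}]\le1-N(\tau)+\tfrac12\kappa^2N(\tau)\sum_{n\ge2}n(e\kappa)^n\le1 .$$

Stopping at the first exposed step shows that $P(\text{timely})\le1-\varepsilon P(\text{exposed})$. Hence $E[1+\varepsilon\mathbf 1\{\text{exposed}\};\ \text{timely}]\le1$.

Together with Lemma 3(a), these bounds show that each of the four terms $\chi'$ satisfies $E[e^{\chi'/144};\ \text{timely}]\le1$. Hölder's inequality gives the first claim. On success, every excursion that starts with a positive clock is timely, so successive conditioning gives the second. ∎

Some excursions avoid these costs by chance. We call an $n$-deep excursion *$n$-lucky* if it satisfies Lemma 4(iii), or if it lies in $\mathcal R(\tau,n)$ while Eq. (6) fails. An excursion has *level* $i\ge0$ if $2^i\le\tau<2^{i+1}$. Put
$$\Delta_{i,n}=\ln\frac{M(2^{i+1}R^2)}{M(\max\{1,2^iR^{-n}\})}.$$
Let $W_i$ be the largest $\Delta_{i,n}$ for which some excursion of level $i$ is $n$-lucky, or zero if there is none. Let $W=\sum_iW_i$.

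**Lemma 6.** We have $P\big(W\ge L/(4b)\big)\le\exp\big(-L/(5760b^2)\big)$.

**Proof.** Let $\mathcal G_i$ be the history at the first visit to $o$ with clock below $2^{i+1}$. All excursions of level $i$ start at or after this visit, and $W_i$ is $\mathcal G_{i-1}$-measurable. We claim that, given $\mathcal G_i$, an $n$-lucky excursion of level $i$ occurs with probability at most $\xi_n$.

When Eq. (6) fails at level $i$, the set $\mathcal R(\tau,n)$ has probability at most $2\kappa^nM(2^i)/2^i$. By Lemma 2(a), the expected number of excursions of level $i$ is at most $2^{i+1}/M(2^i)$. This accounts for $4\kappa^n$. At most one excursion of level $i$ has $s_1\le e$, because its clock at $s_1$ is below $2^i$. Lemma 3(b) then accounts for the other term of $\xi_n$.

Concavity of $M$ gives $\Delta_{i,n}\le3nb$. For fixed $n$, a point of $[1,\infty)$ lies in at most $(n+2)\log_2R+2\le4nb$ of the intervals $[2^iR^{-n},2^{i+1}R^2]$. Hence $\sum_i\Delta_{i,n}\le4nbL$.

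Take $\lambda=1/(720b)$. Successive conditioning and Eq. (3) yield
$$\ln Ee^{\lambda W}\le\sum_{i,n}\xi_n\big(e^{\lambda\Delta_{i,n}}-1\big)\le4\lambda bL\sum_nn\xi_ne^{n/240}\le\frac{\lambda L}{8b}.$$
Now apply Markov's inequality. ∎

The last lemma is deterministic. It says that growth of $M(\tau)$ beyond $\tau^\delta$ must be accounted for by cost or by luck.

**Lemma 7.** Suppose the walk succeeds and visits $o$ with clock $\tau_*\ge1$. Then
$$\ln\frac{M(\tau_*)}{\tau_*^{\,\delta}}\le2b+\frac{16n_0b}{\varepsilon}\chi_{\rm tot}+W .$$

**Proof.** We process the excursions in reverse order, beginning with the one that ends at clock zero. We maintain numbers $a\ge1$ and $\Lambda$ such that
$$M(z)\le\Lambda z^\delta\qquad\text{for all }z\in[a,R^2a]. \tag{8}$$
Initially $a=1$ and $\Lambda=R^2$. After an excursion with starting clock $\tau$ is processed, we will also have $a\le\tau\le Ra$. Thus the next excursion to be processed always has $\tau'\le Ra$. There are three cases.

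*Case 1: $\tau\le Ra$.* We change nothing.

*Case 2: $Ra<\tau\le R^2a$.* Here $r_1=\tau/R$ lies in $[a,Ra]$. For $z\in[R^2a,R\tau]$, Eq. (8) gives
$$N(\tau)\le h(\tau)\Lambda r_1^{-\gamma}\le h(\tau)\Lambda R^{2\gamma}z^{-\gamma}.$$
Also $z-R^2a\le z(1-Ra/\tau)\le z(1-\tau'/\tau)$. By Eq. (2),
$$M(z)\le M(R^2a)+(z-R^2a)N(\tau)\le\Lambda z^\delta\big(1+R^{2\gamma}\chi\big).$$
So we may replace $a$ by $\tau/R$ and increase $\ln\Lambda$ by at most $\chi/\varepsilon$.

*Case 3: $\tau>R^2a$.* Choose $n\ge2$ with $r_n\in[a,Ra)$. The excursion is $n$-deep, since $\tau'\le Ra\le r_{n-1}$. We will replace $a$ by $\tau$.

By Eqs. (2) and (8), $Q(\tau,n)\le\Lambda\tau^{-\gamma}$. If Eqs. (6) and (7) both hold, then for $z\in[\tau,R^2\tau]$,
$$M(z)\le M(\tau)+zN(\tau)\le\tfrac12\Lambda\tau^\delta+\tfrac12\Lambda z(R^2\tau)^{-\gamma}\le\Lambda z^\delta,$$
and $\Lambda$ need not change.

Otherwise it suffices to increase $\ln\Lambda$ by
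$$\Delta=\ln\frac{M(R^2\tau)}{M(r_n)}\le2nb.$$
If the excursion is $n$-lucky and has level $i$, then $\Delta\le W_i$. If it is not $n$-lucky, Lemma 4 leaves three possibilities:

- it lies in $\mathcal R(\tau,n)$ and Eq. (7) fails, so $n\le n^*$;
- it is exposed and $n\le n_0$;
- it satisfies $n\le8K$.

Each gives $\Delta\le16n_0b\chi/\varepsilon$.

Each level contains at most one deep excursion, so each $W_i$ is used at most once. Adding the increases and applying Eq. (8) at $z=\tau_*$ proves the lemma. ∎

### 3.3 Influence Bound

**Proposition 1.** Let Assumptions 1 and 2 hold. Let $o$ be an agent, and let $d\in[0,1]$ satisfy $H_o^{\,d}\le1/\pi_o$. Then, for every schedule,
$$w_o\le3\,\pi_o^{\,\theta},\qquad\theta=\frac{c}{B^{2(1-d)}(\ln B)^5},$$
where $c>0$ is an absolute constant. In particular:

(a) With no condition on hitting times, $w_o\le3\pi_o^{\,c/(B^2\ln^5B)}$.

(b) If $A$ is symmetric and its positive entries are at least $\eta$, then $w_o\le(3/\eta)\,m^{-c/(B\ln^5B)}$.

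**Proof.** We may assume $L\ge Cb^3$ for a large constant $C$. Otherwise $\theta L\le1$ once $c$ is small, and there is nothing to prove.

Use the rule of Lemma 1(a), with initial clock $k\ge RH_o\lceil L\rceil$. Apply (M2) at the first step with clock at most $RH_o\lceil L\rceil$. With probability at least $1-2^{-L}$, the walk visits $o$ within $2H_o\lceil L\rceil$ further steps. Its clock $\tau_*$ at this visit lies in $[H_o,RH_o\lceil L\rceil]$.

We have $\delta\ln H_o\le(1-1/b)L$. By Lemma 2(b),
$$\ln\frac{M(\tau_*)}{\tau_*^{\,\delta}}\ge\frac Lb-\ln\big(2R\lceil L\rceil\big)\ge\frac L{2b}+2b .$$
If the walk also succeeds, Lemma 7 shows that $W\ge L/(4b)$ or $\chi_{\rm tot}\ge\varepsilon L/(64n_0b^2)$. Lemmas 5 and 6 give
$$P(\text{success})\le2^{-L}+\exp\Big(-\frac{L}{5760b^2}\Big)+\exp\Big(-\frac{c\,\varepsilon L}{n_0b^2}\Big).$$
Since $R^{2\gamma}\le64e^2B^{2(1-d)}$ and $b\le4\ln B$, each term is at most $e^{-\theta L}$. Letting $k\to\infty$ proves the main bound. Part (a) is the case $d=0$.

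For part (b), (M1) and (M3) give $H_o\le m^2/\eta$. We may therefore take $d=\ln m/\ln(m^2/\eta)$, for which
$$2(1-d)\le1+\frac{\ln(1/\eta)}{2\ln m}.$$
If $\ln m\ge\ln(1/\eta)\ln B$, then $B^{2(1-d)}\le2B$ and the claim follows. Otherwise the claimed bound exceeds one when $c$ is small. ∎

### 3.4 Matching Networks and the Critical Delay

We now build trees on which Proposition 1 is tight up to logarithmic factors in the exponent. The walk waits in one branch per time scale and crosses quickly from branch $k$ to branch $k-1$. The main danger is falling into branch $k+1$. The two competing branches are two scales apart, which explains the factor 2 in the power of $B$.

**Proposition 2.** Let $d\in[0,1)$, and let $B$ be sufficiently large in terms of $d$. For every $n\ge1$ there is a symmetric matrix satisfying Assumption 1, supported on a tree of degree at most four, with $m\ge2^{n+1}$ and $H^d\le m$. For this matrix there are an agent $o$ and an order-preserving schedule satisfying Assumption 2 such that
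$$w_o\ge(1-f)^{n+1}\ge m^{-2f},\qquad f=\frac{C(\ln B)^7}{B^{2(1-d)}}\le\frac12 .$$
If $d\ge1/2$, all positive entries of the matrix are at least $1/5$.

**Proof.** *The network.* Let $J=\lceil C_2\ln B\rceil$, and let $\rho$ be the largest power of two not exceeding $B/(80C_3J^3)$. The absolute constants $C_2\ge3$ and $C_3\in\mathbb N$ are fixed below. Let $\mu$ be the smallest power of two greater than $\rho^d$, and put $g=\rho/\mu$. Then $\mu\ge2$ and $g\ge\rho^{1-d}/2\ge2$.

If $d<1/2$, a *$k$-link* is one edge of conductance $g^{-k}$. If $d\ge1/2$, it is a path of $g^k$ edges of conductance one. In the second case $g\le\mu$.

Take vertices $y_0=o,y_1,\dots,y_n$, and join $y_k$ to $y_{k+1}$ by a $k$-link. To each $y_k$ attach *branch $k$*, built as follows. A chain of $J$ successive $k$-links leads from $y_k$ through junctions $z_{k,1},\dots,z_{k,J}$. Each junction is the root of a complete binary tree with $\rho\mu^k$ leaves and edges of conductance one. We call $z_k=z_{k,J}$ the *tip* of the branch.

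For $i\ne j$, let $a_{ij}$ be one fifth of the conductance of the edge $ij$. The remaining weight $a_{ii}$ is at least $1/5$.

The number of agents satisfies $J\rho\mu^n\le m\le CJ\rho\mu^n$. A binary tree in branch $k$ has depth at most $(k+1)\log_2B\le Jg^k$. So all effective resistances are at most $CJg^n$, and (M1) and (M3) give $H\le CJ^2\rho^{n+1}$. For large $B$ we have $CJ\le\rho^{1-d}$, and therefore
$$H^d\le CJ^2\rho^d\mu^n\le m.$$

*Crossing between branches.* Let $U_k$ consist of the vertices $y_l$ with $l\le k+1$, branches $0,\dots,k$, all links of index at most $k$, and the interiors of the at most two $(k+1)$-links at $y_{k+1}$. Thus $U_n$ is the whole tree. Put $z_{-1}=o$, and stop the chain when it hits $z_{k-1}$ or leaves $U_k$.

We have $|U_k|\le CJ\rho\mu^k$. Outside the two $(k+1)$-links, each vertex of $U_k$ has resistance at most $CJg^k$ to $z_{k-1}$. These two links have interior vertices only if $d\ge1/2$. The chain then leaves such an interior in mean time at most $5g^{2k+2}\le5\rho^{k+1}$.

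By (M3), the mean stopping time from any vertex of $U_k$ is at most $C_3J^2\rho^{k+1}$. This fixes $C_3$. Put
$$F_k=4C_3J^3\rho^{k+1}.$$
By (M2), the chain stops within $F_k/2$ steps except with probability $2^{-J}$.

Let $1\le k<n$. A chain started in branch $k$ must pass $y_k$ before it stops. By (M3), it leaves $U_k$ before hitting $z_{k-1}$ with probability at most
$$\frac{(J+1)g^{k-1}}{g^{k+1}/2}=\frac{2(J+1)}{g^2}. \tag{9}$$

*Waiting in a branch.* Start the chain at a junction $z$ of branch $k$. Let $S$ be the time to reach an adjacent junction or $y_k$. Every vertex $x$ of the binary tree rooted at $z$ must pass through $z$ to exit. So (M3) gives $\Gamma(z,x)=\Gamma(z,z)\ge5g^k/2$, and hence $ES\ge2\rho^{k+1}$.

The mean exit time from any vertex of this region is at most $C\rho^{k+1}$. From $z$ and from the links, this follows from (M3). Inside the binary tree, crossing an edge toward the root takes on average five times the number of vertices below that edge. These numbers sum to at most $C\rho\mu^k$ along any path to the root.

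By (M2) and the Paley–Zygmund inequality, $P(S>\rho^{k+1})\ge c$. Each step in the branch is a move with conditional probability at least $1/5$. For large $B$, a binomial tail bound therefore gives an absolute $c_0>0$ such that the chain makes at least $\rho^{k+1}/10$ moves before time $S$ with probability at least $c_0$.

To leave the branch from its tip, the chain must visit all $J$ junctions. Apply the preceding bound at the first visit to each. The chain leaves in fewer than $\rho^{k+1}/10$ moves with probability at most $(1-c_0)^J$. Choose $C_2$ so that this number and $2^{-J}$ are both at most $B^{-2}$.

*The rule.* Start with any clock at least $F_n$, and use duration one until the clock equals $F_n$. For $k=n,\dots,1$, stage $k$ begins at clock $F_k$ and has two phases.

1. Use duration one until the walk hits $z_{k-1}$. The stage fails if this takes more than $F_k/2$ steps or if the walk leaves $U_k$ first.
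2. Give each move the duration $\min(B,\tau_s-F_{k-1})$ until the clock equals $F_{k-1}$. The stage fails if the walk leaves branch $k-1$.

The second phase contains at most $F_k/B+1\le\rho^k/20+1<\rho^k/10$ moves. By Eq. (9) and the waiting estimate, given that earlier stages did not fail, stage $k$ fails with probability at most
$$2(J+1)/g^2+2B^{-2}\le f.$$

Stage 0 begins in branch 0 at clock $F_0\le B$. Use duration one until the first move into $o$, and let that move use up the whole remaining clock. This fails with probability at most $2^{-J}\le f$.

The rule thus succeeds with probability at least $(1-f)^{n+1}$ from every agent and every clock at least $F_n$. Lemma 1(b) supplies the schedule. Finally, $(1-f)^{n+1}\ge4^{-f(n+1)}\ge m^{-2f}$. ∎

Let $\mathcal C_d$ be the class of symmetric matrices satisfying Assumption 1 and $H^d\le m$. Thus $\mathcal C_0$ contains all symmetric matrices satisfying Assumption 1. Let $\mathcal S_\eta$ be the class of those whose positive entries are at least $\eta$.

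**Proposition 3.** Fix $d\in[0,1)$, and consider the class $\mathcal C_d$ under Assumption 2.

(a) For all sufficiently large $B$,
$$c\,B^{-2(1-d)}(\ln B)^{-5}\le\alpha(B)\le C\,B^{-2(1-d)}(\ln B)^7 .$$

(b) Let $\zeta>0$. If $m\to\infty$ and $B\le(\ln m)^{1/(2-2d)-\zeta}$, then $\max_jw_j\to0$, uniformly over the class and over all schedules.

(c) Let $\zeta>0$. There is a sequence of matrices in the class, with $m\to\infty$ and $B\le(\ln m)^{1/(2-2d)+\zeta}$, and there are order-preserving schedules for them, such that $\max_jw_j\to1$.

For fixed $\eta\in(0,1/5]$, all three statements hold for $\mathcal S_\eta$ with $d=1/2$.

**Proof.** Part (a) combines Propositions 1 and 2. In part (b), the exponent of Proposition 1 satisfies $\theta\ln m\to\infty$.

For part (c), let $B\to\infty$ and take $n=\lfloor B^{2-2d}/(\ln B)^8\rfloor$ in Proposition 2. Then $w_o\ge1-(n+1)f\to1$. The bound on $B$ follows from $\ln m\ge n\ln2$.

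For $\mathcal S_\eta$, use Proposition 1(b) and the last sentence of Proposition 2. ∎

To interpret this result, suppose the initial values are independent measurements with a common mean and unit variance, and the schedule does not depend on them. The mean squared error of $\bar x$ is $\sum_jw_j^2$, which lies between $(\max_jw_j)^2$ and $\max_jw_j$. Below the critical delay the error vanishes on every network of the class. Above it, the whole network can be asymptotically no more accurate than a single agent.

### 3.5 Role of the Assumptions

Lemma 1 does not use reversibility, and its proof applies unchanged to time-varying weights. In both examples below, the algorithm without delays computes the exact average.

**Proposition 4.**

(a) On the directed ring with $a_{ii}=\eta\in(0,1)$ and $a_{i,i-1}=1-\eta$, some schedule with $B=2$ gives one agent influence at least $1-2\eta/(1-\eta)$, for every $m$.

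(b) For even $m\ge4$, there are symmetric weights of period two and a schedule with $B=3$ that give one agent influence at least $1-4/m$.

**Proof.** (a) Start the walk at agent $n\bmod m$ with clock $\lceil3n/2\rceil$, and aim to end at agent 0 after exactly $n$ moves. When $l$ moves remain, the planned duration of the next move is 2 for odd $l$ and 1 for even $l$. Follow this plan, except that the duration is 1 whenever the clock is below its planned value $\lceil3l/2\rceil$.

Let $G_l$ be the number of self-loops taken while $l$ moves remain. These variables are independent and identically distributed, with mean $\eta/(1-\eta)$. The lag behind the plan satisfies $D_n=0$ and
$$D_{l-1}=\max\big(0,\,D_l+G_l-\mathbf 1\{l\text{ odd}\}\big).$$
So $D_0=0$, and the walk succeeds, if $G_1+\dots+G_l\le l/2$ for all $l$. By the maximal inequality for averages, this condition fails with probability at most $2\eta/(1-\eta)$. Apply Lemma 1(b) and let $n\to\infty$.

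(b) Put $\eta=m^{-2}$ and $A(k)=\eta I+(1-\eta)\Pi(k)$. Here $\Pi(k)$ exchanges $i$ and $i+1$ modulo $m$ whenever $i\equiv k\pmod2$. These weights satisfy the assumptions of [11], so the values reach a consensus.

If the walk is at $i$ with clock $\tau$ and $i+\tau$ is odd, its next move is to $i+1$. Durations 1 and 3 preserve this parity. If $i+\tau$ is even, one move of duration 2 makes it odd.

Start with a clock in $\{3m,3m+1,3m+2\}$ and correct the parity if necessary. From the resulting pair $(i,\tau)$, choose $l\in(\tau-m,\tau]$ with $l\equiv1-i\pmod m$. Then $\tau-l$ is even. Make $l$ moves, of which $(\tau-l)/2$ have duration 3 and the rest have duration 1.

The walk ends at agent 1 unless it takes a self-loop, which has probability at most $(3m+2)\eta\le4/m$. By Lemma 1(b), the coefficient of $x_1(0)$ is at least $1-4/m$ at every agent at three consecutive times. All later values are convex combinations of the values at these times. ∎

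## 4 Conclusions

For fixed symmetric weights, we determined how the worst-case influence exponent depends on the delay bound, up to a power of $\ln B$. The upper bound on influence holds for all reversible weights and needs only the stationary weight and hitting time of the agent. It gives a critical delay of $(\ln m)^{1/2+o(1)}$ in general, and $(\ln m)^{1+o(1)}$ when the positive weights are bounded below.

Two questions remain open: the exact power of $\ln B$, and a formula for the worst-case influence on an individual network in terms of its geometry.
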